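# The kurtosis coefficient and the correlation with the linear discriminant function

Claude

*Autonomous unpublished manuscript*

## Abstract

Peña and Prieto proved that, for an equal mixture of two normal populations with different means and a common nonsingular covariance matrix, the projection of smallest kurtosis is the linear discriminant function. This note derives their theorem from one fourth moment and one covariance. Together these show that the kurtosis of a projection is $3-c\rho^4$, where $c>0$ is a constant and $\rho$ is the correlation of the projection with the discriminant function. The argument needs no derivatives, eigenvectors, canonical coordinates or addition rule for cumulants. It also gives the known extension to two equiprobable ellipsoidal populations of sufficiently large kurtosis.

*Keywords:* Correlation; Discriminant analysis; Kurtosis coefficient

## 1. Introduction

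An observation $x$ drawn from one of two equally likely normal populations, $N(\mu_1,V)$ and $N(\mu_2,V)$, is best classified through its projection on $V^{-1}(\mu_1-\mu_2)$, the linear discriminant function of Fisher (1936). Peña and Prieto (2000, Theorem 1) found that this projection can be recognized from the mixture alone, as the one with the smallest kurtosis coefficient. Their proof writes the Lagrange conditions, turns them into an eigenvector equation and compares the solutions. Unequal probabilities are treated by Peña and Prieto (2001) and Radojičić et al. (2021).

The simplest earlier proof known to us is that of Alashwali and Kent (2016, Sections 3 and 4). It has five steps:

1. Use affine equivariance to choose coordinates in which $V=I$ and the means lie on the first axis.
2. Represent the mixture through a random label, and find the kurtosis of the label.
3. Apply the rule for the kurtosis of a sum of independent variables.
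4. Minimize the resulting rational function of the first coordinate of the direction.
5. Return to the original coordinates to identify the first axis with Fisher's direction (a step left implicit there).

Another route reduces the kurtosis to a monotone function of a generalized Rayleigh quotient, which must then be maximized; see Javed (2026) for this method in normal variance-mean mixtures.

In this note we compare each projection directly with the discriminant function. Steps 1, 4 and 5 are replaced by computing the covariance of the two and recalling that a correlation equals $\pm1$ only for linearly related variables. In place of steps 2 and 3 we need only the fourth moment of a single normal variable. The saving is a matter of a few steps, since the earlier proof is already short, but it leaves no change of basis to construct and no auxiliary optimization problem to solve. In particular, no optimality property of Fisher's direction is assumed.

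The contribution is this arrangement of the proof, and its ingredients are known. The moment formula (1) below is a special case of the one with which Peña and Prieto begin. The matrix product in Lemma 1 is the classical link between discrimination and regression. Powers of a correlation were related to skewness by Dodge and Rousson (2000) and to kurtosis by Dodge and Yadegari (2010). Finally, in whitened coordinates our formula (3) is equivalent to equation (11) of Alashwali and Kent with equal weights, and is an instance of the dilution identity of Grozavescu and Girolami (2026).

## 2. The model

Let $x\in\mathbb R^n$ follow the mixture $\frac12N(\mu_1,V)+\frac12N(\mu_2,V)$, with $\mu_1\ne\mu_2$ and $V$ positive definite. Kurtosis does not depend on the origin, so we take the means to be $\pm d$, where $d=(\mu_1-\mu_2)/2$. Then $x$ has mean zero and nonsingular covariance matrix $V+dd'$. The discriminant direction is $v=V^{-1}d$.

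For $u\neq0$ write $z=u'x$, $m=u'd$ and $s=u'Vu$. Within each population $z$ is normal with mean $\pm m$ and variance $s$, and the sign does not affect its even moments. Hence

$$
Ez^2=m^2+s,\qquad Ez^4=m^4+6m^2s+3s^2=3(Ez^2)^2-2m^4. \tag{1}
$$

We seek the directions that minimize the kurtosis coefficient $k(u)=Ez^4/(Ez^2)^2$.

## 3. A correlation property of the kurtosis coefficient

Let $\rho$ be the correlation between $z=u'x$ and the discriminant function $y=v'x$. Put $\lambda=d'v/(1+d'v)$. This constant lies in $(0,1)$, because $d'v=d'V^{-1}d>0$.

**Lemma 1.** *If $x$ has mean zero and covariance matrix $V+dd'$, then $m^2/Ez^2=\lambda\rho^2$ for every $u\ne0$.*

**Proof.** Since $Vv=d$,

$$
E(zy)=u'(V+dd')v=(1+d'v)\,m. \tag{2}
$$

The case $u=v$ gives $Ey^2=(1+d'v)\,d'v$. Thus $\rho^2=(E(zy))^2/(Ez^2\,Ey^2)=m^2/(\lambda Ez^2)$. $\square$

**Theorem 1** (Peña and Prieto). *For an equal mixture of $N(\mu_1,V)$ and $N(\mu_2,V)$, with $\mu_1\ne\mu_2$ and $V$ positive definite, the minimizers of $k(u)$ are exactly the nonzero multiples of $V^{-1}(\mu_1-\mu_2)$.*

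**Proof.** By (1) and Lemma 1,

$$
k(u)=3-2\lambda^2\rho^4. \tag{3}
$$

We have $|\rho|\le1$, with equality if and only if $u'x$ is almost surely a multiple of $v'x$. As the covariance matrix of $x$ is nonsingular, this happens if and only if $u$ is a multiple of $v$. $\square$

The proof of Alashwali and Kent also covers unequal probabilities $\alpha_1,\alpha_2>0$, and so does this one. Center $x$ and redefine $d=\sqrt{\alpha_1\alpha_2}\,(\mu_1-\mu_2)$. The covariance matrix is still $V+dd'$, and the projected means are $m\sqrt{\alpha_2/\alpha_1}$ and $-m\sqrt{\alpha_1/\alpha_2}$. On averaging the two normal fourth moments, the coefficient $2$ in (1) and (3) becomes

$$
3-\frac{\alpha_2^2}{\alpha_1}-\frac{\alpha_1^2}{\alpha_2}=6-\frac1{\alpha_1\alpha_2}.
$$

The conclusion therefore holds whenever $\alpha_1\alpha_2>1/6$, the condition of Peña and Prieto (2001).

Lemma 1 does not involve normality, so it also yields the ellipsoidal version of the theorem given by Peña and Prieto (2000, Corollary 1), with the same threshold.

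**Corollary 1.** *Let $x$ be an equal mixture of the distributions of $\mu_i+V^{1/2}e$, $i=1,2$, with $\mu_1\ne\mu_2$ and $V$ positive definite. Suppose that $e$ is spherically symmetric, with identity covariance matrix and univariate kurtosis $b=Ee_1^4<\infty$. Put $\delta=(\mu_1-\mu_2)'V^{-1}(\mu_1-\mu_2)$. If*

$$
b>3-\frac{2\delta}{8+\delta}, \tag{4}
$$

*then the minimizers of $k(u)$ are exactly the nonzero multiples of $V^{-1}(\mu_1-\mu_2)$. For $n\ge2$, condition (4) is also necessary for this conclusion.*

**Proof.** Center $x$ as in Section 2 and let $r=m^2/Ez^2$. By Lemma 1, $0\le r\le\lambda$, and $r=\lambda$ exactly for the multiples of $v$. The variable $u'V^{1/2}e$ is symmetric, with the distribution of $\sqrt s\,e_1$, so the term $3s^2$ in (1) becomes $bs^2$. Hence $k(u)=3-2r^2+(b-3)(1-r)^2$, and

$$
k(u)-k(v)=(\lambda-r)\bigl[\,2(\lambda+r)+(b-3)(2-\lambda-r)\,\bigr]. \tag{5}
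$$

Since $\lambda=\delta/(4+\delta)$, condition (4) reads $b-3>-2\lambda/(2-\lambda)$. As $0<2-\lambda-r\le2-\lambda$, it implies $(b-3)(2-\lambda-r)>-2\lambda$. The bracket in (5) is then positive, which proves sufficiency.

If (4) fails and $n\ge2$, choose $u\ne0$ with $u'd=0$. Then $r=0$ and (5) gives $k(u)\le k(v)$, although $u$ is not a multiple of $v$. $\square$
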